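\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\text{E}}
\newcommand{\KL}{\text{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Optimal Regeneration of the Gibbs Sampler for a Bayesian Hierarchical General Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minorization condition lets us cut the output of a Markov chain into independent and identically distributed tours. Such conditions are known to exist for the block Gibbs sampler for the Bayesian hierarchical general linear model. We ask how good the best one is. We show that the shortest possible mean tour length is attained by a minorization built from a pair of conjugate convex functions, and that the standard distinguished point construction is always strictly worse. For every design, data set and mixture prior, this length lies between $e^{\Delta}$ and $e^{\Delta+2}$, where $\Delta$ is the Kullback--Leibler error of the mean-field variational approximation to the posterior. An explicit minorization, which needs no pilot run, satisfies the same bounds. For single-component priors we find the sharp asymptotic value as the numbers of observations and random effects grow, uniformly over designs and data. In the model without random effects, the optimal rate is determined exactly by the longest increasing subsequence of a large posterior sample.
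\end{abstract}

\section{Introduction}\label{sec:intro}

Mixed linear models are routinely fit by Gibbs sampling. We study the version considered by Johnson and Jones (2010). Let $Y$ be an $N\times1$ response, let $X\neq0$ and $Z$ be known $N\times p$ and $N\times k$ matrices, and suppose
\begin{equation}\label{eq:hier}
\begin{split}
Y|\beta,u,\lambda_R,\lambda_D&\sim \text{N}_N\left(X\beta+Zu,\lambda_R^{-1}I_N\right)\\
\beta|u,\lambda_R,\lambda_D&\sim \textstyle\sum_i\eta_i\text{N}_p\left(b_i,B^{-1}\right)\\
u|\lambda_R,\lambda_D&\sim \text{N}_k\left(0,\lambda_D^{-1}I_k\right)\\
\lambda_R&\sim\textstyle\sum_j\phi_j\text{Gamma}(r_{j1},r_{j2})\\
\lambda_D&\sim\textstyle\sum_l\psi_l\text{Gamma}(d_{l1},d_{l2})
\end{split}
\end{equation}
with $\lambda_R$ and $\lambda_D$ independent. The mixtures are finite, $B$ is positive definite, and all weights, shapes and rates are positive. We need no rank conditions and do not assume $X^TZ=0$. The priors are \emph{single-component} if each mixture has one term, in which case we drop the indices $i,j,l$. The \emph{regression model} is \eqref{eq:hier} with $u$ and $\lambda_D$ deleted.

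Put $\xi=(u^T,\beta^T)^T$, $\lambda=(\lambda_R,\lambda_D)^T$ and $\theta=(\xi,\lambda)$, and let $\pi$ denote the posterior given the data $y$. The block Gibbs sampler updates $\xi$ and $\lambda$ in turn. Its Markov transition density (Mtd) satisfies a \emph{minorization condition} if
\begin{equation}\label{eq:minor}
k(\theta|\theta')\ge s(\theta')q(\theta)\qquad\text{for all }\theta,\theta',
\end{equation}
where $q$ is a density, $s\ge0$ and $\E_\pi s>0$. Suppose that after each transition $\theta'\to\theta$ we declare a regeneration with probability $s(\theta')q(\theta)/k(\theta|\theta')$. Then the tours between regenerations are independent and identically distributed (iid) with mean length $1/\E_\pi s$ (Nummelin, 1984; Mykland, Tierney and Yu, 1995), and Monte Carlo error can be assessed by iid methods. We call $\E_\pi s$ the \emph{rate} of the minorization.

Johnson and Jones (2010) prove that \eqref{eq:minor} holds for some $s$ and $q$. They point out that regenerative simulation stands or falls with the quality of this pair, and they use batch means instead. Our goal is to determine how often the sampler can be made to regenerate. The main result is that the best rate $R^*$ satisfies
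\[
e^{-\Delta-2}\le R^*\le e^{-\Delta},\qquad
\Delta:=\inf_{q_1,q_2}\KL\left(q_1(\lambda)q_2(\xi)\,\|\,\pi\right),
\]
for every model of the form \eqref{eq:hier} and every $y$. Here $\KL$ is Kullback--Leibler divergence, so $\Delta$ is the error of mean-field variational Bayes (see, e.g., Ormerod and Wand, 2010). Thus the sampler can regenerate frequently if and only if that error is moderate, whatever the dimension. We also give exact formulas for $R^*$ and its sharp asymptotic value in large models.

The regeneration schemes we know of for these samplers use the distinguished point construction of Mykland et al.\ (1995); see Hobert, Jones, Presnell and Rosenthal (2002), Hobert, Jones and Robert (2006) and Tan and Hobert (2009). It requires a point and a set, usually tuned by a pilot run. Chen and Botev (2018) optimize the set numerically within a family of rectangles for the Bayesian lasso. We are not aware of any work that optimizes the rate over all minorizations. Qin and Hobert (2021) study the best possible use of drift and minorization, but their objective is a bound on the convergence rate. Geometric ergodicity (Johnson and Jones, 2010; Rom\'an and Hobert, 2015; Abrahamsen and Hobert, 2017) and dimension-free mixing (Ascolani and Zanella, 2024) also concern convergence, and do not determine $R^*$.

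Several ideas from other areas enter our arguments. The quantity $1-R^*$ turns out to be the mixture index of fit for independence of Rudas, Clogg and Lindsay (1994). The expression $\sqrt{(1-\rho)/(1+\rho)}$ in Proposition~\ref{prop:regular} was found by them for the bivariate normal; see also Knott (2005). Splitting a cross term by Young's inequality is a familiar way to minorize a normal kernel, as in Qin and Hobert (2021, Section 1). The functional in Theorem~\ref{thm:exact} is a volume of the kind that Kim, McCann and Warren (2010) relate to optimal transport, and in one dimension it is the functional of Deuschel and Zeitouni (1995). Our use of the Pr\'ekopa--Leindler inequality resembles that of Maurey (1991).

Section~\ref{sec:gibbs} describes the samplers, and Section~\ref{sec:regen} contains our results on $R^*$. Their use in interval estimation is the subject of Section~\ref{sec:ci}, and Section~\ref{sec:example} treats the health plan example of Johnson and Jones (2010). The longer proofs are in the appendix.

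\section{The Gibbs Samplers}\label{sec:gibbs}

We suppress the dependence on $y$ from now on. Let $J$ be the dimension of $\lambda$. Thus $J=2$, except in the regression model, where $J=1$ and the coordinate labeled $D$ is omitted from all formulas. Define
\[
w(\xi)=\tfrac12\left(\|y-X\beta-Zu\|^2,\ \|u\|^2\right)^T .
\]
The posterior density is $h_1(\lambda)f(\beta)e^{-\lambda^Tw(\xi)}$. Here $f(\beta)$ is the prior density of $\beta$, and $h_1(\lambda)$ is a constant times $\lambda_R^{N/2}\lambda_D^{k/2}$ times the prior density of $\lambda$.

Since $X\ne0$, the Jacobian of the polynomial map $w$ has rank $J$ almost everywhere. Hence the image of $f(\beta)\,d\xi$ under $w$ has a density $h_2$, and the posterior density of $(\lambda,w)$ is
\begin{equation}\label{eq:post}
\pi(\lambda,w)=h_1(\lambda)h_2(w)e^{-\lambda^Tw}.
\end{equation}
We regard $h_1$ and $h_2$ as finite Borel functions on $\R^J$ that vanish off $\R_+^J=(0,\infty)^J$. Set
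\[
L(w)=\int h_1(\lambda)e^{-\lambda^Tw}d\lambda\quad\text{and}\quad
M(\lambda)=\int h_2(w)e^{-\lambda^Tw}dw\le\left(\frac{2\pi}{\lambda_D}\right)^{k/2}.
\]
Then
\begin{equation}\label{eq:cond}
f(\lambda|w)=\frac{h_1(\lambda)e^{-\lambda^Tw}}{L(w)},\qquad
f(\xi|\lambda)=\frac{f(\beta)e^{-\lambda^Tw(\xi)}}{M(\lambda)},\qquad
f(w|\lambda)=\frac{h_2(w)e^{-\lambda^Tw}}{M(\lambda)}.
\end{equation}
The first of these is a product of gamma mixtures and the second is a normal mixture. Their weights depend on the conditioning value. (The arXiv version of Johnson and Jones (2010) displays them with the prior weights, which in general is correct only for single-component priors. We use the exact conditionals.)

The two update orders give Markov chains $\Phi_1$ and $\Phi_2$ with Mtds
\[
k_1(\xi,\lambda|\xi',\lambda')=f(\xi|\lambda')f(\lambda|w(\xi))
\quad\text{and}\quad
k_2(\xi,\lambda|\xi',\lambda')=f(\lambda|w(\xi'))f(\xi|\lambda).
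\]
These densities are positive and preserve $\pi$, so both chains are Harris ergodic.

\section{Optimal Regeneration}\label{sec:regen}

\subsection{Identifying the Best Minorization}

Let $R^*$ be the supremum of those $\epsilon$ for which there are probability measures $Q_1$ and $Q_2$ with $\epsilon\,Q_1\otimes Q_2\le\pi$, where $\pi$ is the law \eqref{eq:post}. We will see that this is the best rate for both samplers.

By a \emph{convex function} we mean a lower semicontinuous convex $U:\R^J\to(-\infty,\infty]$ that is somewhere finite. Its conjugate is $U^*(w)=\sup_\lambda\{\lambda^Tw-U(\lambda)\}$, so that
\[
D_U(\lambda,w):=U(\lambda)+U^*(w)-\lambda^Tw\ge0,
\]
with equality if and only if $w$ is a subgradient of $U$ at $\lambda$. By \eqref{eq:post}, $\pi e^{-D_U}$ is a product of a function of $\lambda$ and a function of $w$. Its mass is
\[
R(U):=\E_\pi e^{-D_U}=\int h_1e^{-U}\int h_2e^{-U^*}\le R^* .
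\]

\begin{proposition}\label{prop:tours}
\mbox{}
\begin{enumerate}
\item If $R(U)>0$, then $\Phi_1$ and $\Phi_2$ each have a minorization with rate $R(U)$. The probability of declaring that a tour begins at time $n+1$ is $\exp\{-D_U(\lambda_n,w(\xi_{n+1}))\}$ for $\Phi_1$ and $\exp\{-D_U(\lambda_{n+1},w(\xi_n))\}$ for $\Phi_2$.
\item Suppose random times $T_0<T_1<\cdots$ cut a path of $\Phi_1$ or $\Phi_2$ into iid tours $(\theta_{T_{i-1}},\ldots,\theta_{T_i-1})$. Then the mean tour length is at least $1/R^*$. In particular, no minorization has rate greater than $R^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat $\Phi_2$; for $\Phi_1$ exchange the roles of the two blocks. Let $A=\int h_1e^{-U}$, which is positive and finite. Then $k_2\,e^{-D_U(\lambda,w(\xi'))}=s(\xi')q(\xi,\lambda)$ where
\[
s(\xi')=\frac{Ae^{-U^*(w(\xi'))}}{L(w(\xi'))}\quad\text{and}\quad
q(\xi,\lambda)=A^{-1}h_1(\lambda)e^{-U(\lambda)}f(\xi|\lambda).
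\]
The posterior density of $w$ is $h_2L$, so $\E_\pi s=R(U)$.

For the second part, suppose the mean length $\ell$ is finite, and let $v_n=(\lambda_{n+1},w(\xi_n))$. The sequence $(\xi_n,\lambda_{n+1})$ is a path of $\Phi_1$. Hence the limiting frequency of the event $v_n\in E$ is $\pi(E)$ for each Borel set $E$. The two components of $v_{T_i-1}$ come from consecutive tours. Thus $v_{T_i-1}$, $i\ge1$, is a stationary one-dependent sequence with a product law $Q_1\otimes Q_2$. Counting only the times $n=T_i-1$ gives $\ell^{-1}(Q_1\otimes Q_2)(E)\le\pi(E)$.
\end{proof}

Notice that the times $T_i$ may depend on the whole path and on auxiliary randomness. The bound does not apply to modified samplers or to tours of the marginal chains.

The distinguished point construction fixes a state $\theta^*$ and a set $C$, and takes
\begin{equation}\label{eq:dp}
s(\theta')q(\theta)=k_i(\theta|\theta^*)\,I(\theta\in C)\inf_{\tilde\theta\in C}\frac{k_i(\tilde\theta|\theta')}{k_i(\tilde\theta|\theta^*)}.
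\end{equation}
Let $R_{\rm dp}$ be the supremum of the resulting rates over $\theta^*$, $C$ and $i\in\{1,2\}$. Also define
\[
\mathcal A(U)=\int\sqrt{\pi\left(\lambda,\nabla U(\lambda)\right)\det\nabla^2U(\lambda)}\;d\lambda .
\]
The integral is over the interior of $\{U<\infty\}$, where the gradient and the Alexandrov Hessian exist almost everywhere.

\begin{theorem}\label{thm:exact}
For every model \eqref{eq:hier} and every $y$,
\[
R^*=\max_UR(U)=\max_U\mathcal A(U)^2 .
\]
If $R(U)=R^*$, then $\nabla U$ maps the density proportional to $h_1e^{-U}$ to the density proportional to $h_2e^{-U^*}$. Moreover, $R_{\rm dp}<R^*$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

Thus $1/R^*$ is the shortest possible mean tour length, and it does not depend on the update order. When $J=1$ it has a combinatorial description. Call a finite subset of the plane \emph{increasing} if its points can be listed so that both coordinates increase.

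\begin{theorem}\label{thm:lis}
In the regression model, let $\ell_n$ be the size of the largest increasing subset of $n$ iid posterior draws of $(\lambda_R,\|y-X\beta\|^2)$. Then $\ell_n^2/(4n)\to R^*$ in probability.
\end{theorem}

\begin{proof} See Appendix~\ref{app:lis}. \end{proof}

\subsection{Bounds for $R^*$}\label{sec:vb}

We now look for an explicit $U$ that is nearly optimal. The formula for $f(\lambda|w)$ defines a density for all $w$ in
\[
\mathcal W=(-\min_jr_{j2},\infty)\times(-\min_ld_{l2},\infty).
\]
Its coordinates are independent, and the mean of each decreases from $\infty$ to $0$ as the corresponding coordinate of $w$ increases. So for each $\lambda_0\in\R_+^J$ there is a unique $\omega(\lambda_0)\in\mathcal W$ for which $f(\cdot|\omega(\lambda_0))$ has mean $\lambda_0$. It minimizes the log-convex function $w\mapsto L(w)e^{\lambda_0^Tw}$. Define
\begin{equation}\label{eq:H}
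H(\lambda_0)=M(\lambda_0)\min_{w\in\mathcal W}L(w)e^{\lambda_0^Tw}
=\frac{\pi(\lambda_0)}{f(\lambda_0|\omega(\lambda_0))},
\end{equation}
where $\pi(\lambda_0)=h_1(\lambda_0)M(\lambda_0)$ is the marginal posterior density.

Let $\Sigma_1$ be the covariance matrix of $f(\cdot|\omega(\lambda_0))$. Let $\bar w$ and $\Sigma_2$ be the mean and covariance matrix of $f(w|\lambda_0)$. Both matrices are positive definite. Set
\[
F(\lambda_0)=\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\quad\text{and}\quad
A=\Sigma_1^{-1/2}F(\lambda_0)^{1/2}\Sigma_1^{-1/2}.
\]
Finally, let $U_{\lambda_0}(\lambda)=\lambda^T\bar w+\frac12(\lambda-\lambda_0)^TA(\lambda-\lambda_0)$. Its regeneration probability is
\begin{equation}\label{eq:coin}
\exp\{-D_{U_{\lambda_0}}(\lambda,w)\}
=\exp\left\{-\tfrac12\left\|A^{1/2}(\lambda-\lambda_0)-A^{-1/2}(w-\bar w)\right\|^2\right\}.
\end{equation}
Our main result follows.

\begin{theorem}\label{thm:vb}
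For every model \eqref{eq:hier} and every $y$, the function $H$ attains its maximum, and this maximum is $e^{-\Delta}$. At any maximizer $\hat\lambda$, the eigenvalues $\rho_1,\ldots,\rho_J$ of $F(\hat\lambda)^{1/2}$ lie in $(0,1]$, and
\[
e^{-\Delta-J}\le e^{-\Delta-\sum_j\rho_j}\le R(U_{\hat\lambda})\le R^*\le e^{-\Delta}.
\]
\end{theorem}

\begin{proof} See Appendix~\ref{app:vb}. \end{proof}

The theorem requires neither unimodality of the posterior nor a large sample. It is easiest to interpret for single-component priors. Put $a_R=r_1+N/2$, $a_D=d_1+k/2$ and $c(a)=\Gamma(a)e^aa^{-a}$. Then
\begin{equation}\label{eq:Hsingle}
\Sigma_1=\text{diag}\left(\lambda_{0j}^2/a_j\right)\quad\text{and}\quad
H(\lambda)=c(a_R)c(a_D)\lambda_R\lambda_D\,\pi(\lambda).
\end{equation}
Hence $e^{-\Delta}$ is the peak height of the marginal posterior density of $\log\lambda$ divided by the peak height of its full conditional density. Stirling's bounds give
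\begin{equation}\label{eq:stirling}
\sqrt{2\pi/a}\le c(a)\le\sqrt{2\pi/a}\;e^{1/(12a)} .
\end{equation}
A density on $\R^2$ with covariance matrix $\Sigma$ has entropy at most $\log(2\pi e\sqrt{\det\Sigma})$, so its supremum is at least $(2\pi e\sqrt{\det\Sigma})^{-1}$. Therefore, for every design,
\[
1/R(U_{\hat\lambda})\le e^3\sqrt{a_Ra_D\det\text{Cov}_\pi(\log\lambda)} .
\]

\subsection{Large Models}

For single-component priors we can close the gap in Theorem~\ref{thm:vb} as the model grows. Let
\[
G(\lambda)=\frac{H(\lambda)}{\det\left(I+F(\lambda)^{1/2}\right)} .
\]
This function is continuous and at most $H$. By \eqref{eq:Hdecay} below it has a maximizer $\tilde\lambda$.

\begin{theorem}\label{thm:sharp}
Consider any sequence of models \eqref{eq:hier} with single-component priors and $\min\{N,k\}\to\infty$. The data, the designs, $p$ and the hyperparameters may vary arbitrarily. Then
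\[
R^*=(1+o(1))\max_\lambda G(\lambda)\quad\text{and}\quad R(U_{\tilde\lambda})/R^*\to1 .
\]
In particular, $\liminf e^{\Delta}R^*\ge1/4$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

Since the sequence is arbitrary, the convergence is uniform over designs and data. The answer simplifies when the posterior is asymptotically normal.

\begin{proposition}\label{prop:regular}
In the setting of Theorem~\ref{thm:sharp}, suppose there are centering points $\lambda^\circ$ for which the posterior law of
\[
\tau=\left(\sqrt{a_R}\log(\lambda_R/\lambda_R^\circ),\ \sqrt{a_D}\log(\lambda_D/\lambda_D^\circ)\right)^T
\]
converges weakly to $\text{\rm N}_2(0,\Omega)$ with $\Omega$ nonsingular. Then $I-\Omega^{-1}$ has eigenvalues $\rho_1^2,\rho_2^2$ with $\rho_j\in[0,1)$, and
\[
\lim R^*=\lim R(U_{\hat\lambda})=\prod_{j=1}^2\sqrt{\frac{1-\rho_j}{1+\rho_j}} .
\]
If $\rho_1\rho_2>0$, then also $\limsup R_{\rm dp}/R^*<1$.
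\end{proposition}

\begin{proof} See Appendix~\ref{app:regular}. \end{proof}

\begin{example}\label{ex:bri}
Take $k$ subjects with $m\ge2$ observations each, so that $X=1_N$ and $Z=I_k\otimes1_m$. Fix $m$ and single-component priors, generate the data from fixed values $(\beta^*,\lambda_R^*,\lambda_D^*)$, and let $k\to\infty$. The statements that follow hold almost surely.

Put $\kappa^{-1}=(m\lambda_R)^{-1}+\lambda_D^{-1}$, $S_W=\sum_{i,j}(y_{ij}-\bar y_i)^2$ and $S_B=\sum_i(\bar y_i-\bar y)^2$. The posterior density of $(\lambda_R,\kappa)$ is proportional to the product of a $\text{Gamma}(r_1+k(m-1)/2,\,r_2+S_W/2)$ density, a $\text{Gamma}((k-3)/2,\,S_B/2)$ density, and
\[
I(\kappa<m\lambda_R)\,\lambda_D^{d_1+1}e^{-d_2\lambda_D}\,\text{N}\left(\bar y;\,b,\,B^{-1}+(k\kappa)^{-1}\right).
\]
This last factor is uniformly bounded, and under the two gamma laws it tends in probability to a positive constant. Hence the posterior approaches the product of the gamma laws in total variation.

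Let $\gamma=\lambda_D^*/(\lambda_D^*+m\lambda_R^*)$. At the true values, $d\log\kappa=\gamma\,d\log\lambda_R+(1-\gamma)\,d\log\lambda_D$. The central limit theorem and the delta method show that Proposition~\ref{prop:regular} applies with
\[
\Omega^{-1}=\begin{pmatrix}(m-1+\gamma^2)/m&\gamma(1-\gamma)/\sqrt m\\ \gamma(1-\gamma)/\sqrt m&(1-\gamma)^2\end{pmatrix}.
\]
Thus $\rho_1^2+\rho_2^2=\gamma(2-\gamma)+(1-\gamma^2)/m$ and $\rho_1^2\rho_2^2=2\gamma(1-\gamma)/m$. The mean tour length stays bounded although the dimension of the chain tends to infinity. If $\lambda_R^*=\lambda_D^*$, then $\rho_j^2=j/(m+1)$, which gives Table~\ref{tab:bri}.
\end{example}

\begin{table}[h]\centering
\caption{Limits as $k\to\infty$ in Example~\ref{ex:bri} when $\lambda_R^*=\lambda_D^*$.}\label{tab:bri}
\begin{tabular}{lcccc}\hline
Observations per subject $m$&2&5&10&50\\ \hline
Optimal rate $R^*$&0.165&0.336&0.465&0.711\\
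Mean tour length $1/R^*$&6.08&2.98&2.15&1.41\\ \hline
\end{tabular}
\end{table}

\section{Interval Estimation}\label{sec:ci}

To use \eqref{eq:coin} we first maximize $H$, a function of $J\le2$ variables. The moments we need are explicit. Suppose $\xi|\lambda_0\sim\text{N}(\bar\xi,\Psi)$, and let $g_j$ and $C_j$ be the gradient and Hessian of $w_j$ at $\bar\xi$. Then
\[
\bar w_j=w_j(\bar\xi)+\tfrac12\tr(C_j\Psi)\quad\text{and}\quad
(\Sigma_2)_{ij}=g_i^T\Psi g_j+\tfrac12\tr(C_i\Psi C_j\Psi).
\]
For a normal mixture these formulas are applied to each component. The sampler computes $w(\xi)$ anyway, so the added cost per iteration does not depend on $N$, $k$ or $p$. Any $\lambda_0$ yields a valid minorization. An inexact maximization therefore affects only the rate.

Now let $N_i$ be the length of the $i$th tour, and let $S_i$ be the sum of a function $g$ over that tour. Suppose the chain is geometrically ergodic and $\E_\pi|g|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Hobert et al.\ (2002) show that $N_i$ and $S_i$ then have finite second moments. Provided $\text{Var}(S_1-N_1\E_\pi g)>0$, an asymptotically valid interval for $\E_\pi g$ is
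\[
\bar g\pm z_{\alpha/2}\frac{\sqrt{\sum_i(S_i-\bar gN_i)^2}}{\sum_iN_i},\qquad\text{where }\ \bar g=\frac{\sum_iS_i}{\sum_iN_i}.
\]
For single-component priors and $N,k\ge2$, geometric ergodicity holds if $2r_1>\text{rank}(Z)-N+2$ and $2d_1>2-\text{rank}(Z)$ (Abrahamsen and Hobert, 2017, Corollary 1).

Our results say how many tours the interval is based on. A run of length $n$ contains $(1+o(1))\,nR(U_{\hat\lambda})$ of them almost surely, and no other scheme improves on this by more than a factor of $e^2$. They do not bound the variance of the tour lengths, so frequent regeneration should not be read as evidence of rapid mixing.

\section{A Numerical Example}\label{sec:example}

Johnson and Jones (2010) analyze the premiums of $N=341$ health plans using the regression model with $p=3$ and single-component priors. The matrix $X$ has full rank and the prior mean $b$ is the least squares estimate. These facts are enough to bound the rate without simulation.

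Write $a=a_R$. Given $\lambda_R=\hat\lambda$, the vector $\beta$ has mean $b$. Hence
\[
\hat\lambda(w-\bar w)=\tfrac12\sum_{i=1}^pe_i(\zeta_i^2-1),
\]
where the $\zeta_i$ are iid standard normal and the $e_i\in(0,1)$ are the eigenvalues of $\hat\lambda X^TX(\hat\lambda X^TX+B)^{-1}$. It follows that $\rho_1^2=\sum_ie_i^2/(2a)\le p/(2a)$.

Appendix~\ref{app:vb} shows that $\omega(\hat\lambda)=\bar w$. Integrating identity \eqref{eq:key} there gives
\[
e^{\Delta}=\E\prod_{i=1}^p(1+e_it)^{-1/2}e^{e_it/2},\qquad 1+t\sim\text{Gamma}(a,a).
\]
Each factor is nondecreasing in $e_i$. Replacing every $e_i$ by 1 yields $e^\Delta\le c(a-p/2)/c(a)$. Since $2a>341$, Theorem~\ref{thm:vb} and \eqref{eq:stirling} give
\[
R(U_{\hat\lambda})\ge\sqrt{\frac{338}{341}}\exp\left\{-\frac1{2028}-\sqrt{\frac3{341}}\right\}>0.90 .
\]
At this rate, their run of 16831 iterations corresponds to more than 15000 iid tours. Their batch size divides the same run into about 130 batches.

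\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We use two general results. The first collects facts from Brenier (1991) and McCann (1995; 1997, Section 4).

\begin{lemma}\label{lem:ot}
\mbox{}
\begin{enumerate}
\item If $q_1$ and $q_2$ are probability densities on $\R^J$, there is a convex $V$ whose gradient maps $q_1$ to $q_2$. It satisfies $q_1=q_2(\nabla V)\det\nabla^2V$ almost everywhere with respect to $q_1$.
\item If $V$ is convex and $g\ge0$ is Borel, then $\int g(\nabla V)\det\nabla^2V\le\int g$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ae}
Let $g_1,g_2:\R^J\to[0,\infty)$ be Borel and let $g\ge0$ be continuous on $\R^{2J}$. Suppose $g_1(x)g_2(z)\le g(x,z)$ almost everywhere. Then the inequality holds everywhere after $g_1$ and $g_2$ are set to zero on suitable null sets.
\end{lemma}

\begin{proof}
Almost every point is a point of approximate continuity of $g_i$. If the inequality failed at a pair of such points, it would fail on a product of two sets of positive measure.
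\end{proof}

We first prove the formulas for $R^*$. For any convex $V$ we have $D_V(\lambda,\nabla V(\lambda))=0$. By \eqref{eq:post}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:ot},
\begin{equation}\label{eq:cs}
\mathcal A(V)=\int\sqrt{h_1e^{-V}}\sqrt{(h_2e^{-V^*})(\nabla V)\det\nabla^2V}\le\sqrt{R(V)}\le\sqrt{R^*}.
\end{equation}

A quadratic $U$ shows that $R^*>0$. Choose $\epsilon_nQ_{1n}\otimes Q_{2n}\le\pi$ with $\epsilon_n\uparrow R^*$. Each $\epsilon_nQ_{in}$ is bounded by a marginal of $\pi$, so both sequences are tight. Passing to weak limits gives $R^*Q_1\otimes Q_2\le\pi$. Thus $Q_i$ has a density of the form $q_i=g_ih_i$, where we take $g_i=0$ on $\{h_i=0\}$. Then $R^*g_1(\lambda)g_2(w)\le e^{-\lambda^Tw}$ almost everywhere. By Lemma~\ref{lem:ae} we may assume that $R^*q_1q_2\le\pi$ everywhere. For $V$ as in Lemma~\ref{lem:ot},
\[
\mathcal A(V)\ge\int\sqrt{R^*q_1\,q_2(\nabla V)\det\nabla^2V}=\sqrt{R^*}.
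\]
With \eqref{eq:cs}, this shows that $V$ attains both maxima and that both equal $R^*$.

Next, let $U$ be any convex function with $R(U)>0$. Let $q_1$ and $q_2$ be the densities proportional to $h_1e^{-U}$ and $h_2e^{-U^*}$, and let $\nabla V$ map $q_1$ to $q_2$ as in Lemma~\ref{lem:ot}. Wherever $q_1q_2>0$ we have $\pi=R(U)e^{D_U}q_1q_2$. Therefore
\begin{equation}\label{eq:improve}
\sqrt{R^*}\ge\mathcal A(V)\ge\sqrt{R(U)}\int q_1(\lambda)\exp\left\{\tfrac12D_U(\lambda,\nabla V(\lambda))\right\}d\lambda .
\end{equation}
If $R(U)=R^*$, then $D_U(\lambda,\nabla V(\lambda))=0$ for $q_1$-almost every $\lambda$. Hence $\nabla U=\nabla V$ for $q_1$-almost every $\lambda$, which proves the second claim.

Finally, consider \eqref{eq:dp} for $\Phi_2$. Let $w^*=w(\xi^*)$, and let $K$ be the closed convex hull of the values of $\lambda$ that occur in $C$. By \eqref{eq:cond}, the regeneration probability is
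\[
I(\theta\in C)\exp\Big\{-\sup_{\tilde\lambda\in K}(\tilde\lambda-\lambda)^T(w(\xi')-w^*)\Big\}\le e^{-D_U(\lambda,w(\xi'))},
\]
where $U(\lambda)=\lambda^Tw^*$ on $K$ and $U=\infty$ elsewhere. So the rate is at most $R(U)$. Suppose $R(U)\ge R^*/2$. The density $q_1$ is carried by $K$, and for $\lambda\in K$,
\[
D_U(\lambda,w)\ge\text{dist}(\lambda,K^c)\,\|w-w^*\|.
\]
Consider the sets
\begin{equation}\label{eq:bad}
\{\lambda\in K:\text{dist}(\lambda,K^c)\le\delta\}\quad\text{and}\quad\{w:\|w-w^*\|\le\delta\}.
\end{equation}
Their intersections with a fixed ball have Lebesgue measure $O(\delta)$, uniformly in the convex set $K$ and in $w^*$. Also $q_1$ and $q_2$ are at most $2/R^*$ times the marginal posterior densities. So there is a $\delta>0$, free of $K$ and $w^*$, for which each set has probability at most $1/4$ under the corresponding $q_i$. Then $D_U(\lambda,\nabla V(\lambda))\ge\delta^2$ with $q_1$-probability at least $1/2$, and \eqref{eq:improve} gives
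\begin{equation}\label{eq:loss}
R(U)\le(1+\delta^2/4)^{-2}R^*.
\end{equation}
For $\Phi_1$ the same argument applies with $\lambda$ and $w$ exchanged. In that case $K$ is the closed convex hull of the values of $w$ on $C$, and $U^*$ is linear on $K$ and infinite elsewhere. Hence $R_{\rm dp}<R^*$.

\subsection{Proof of Theorem~\ref{thm:lis}}\label{app:lis}

We may work with draws of $(\lambda,w)$. We use the theorem of Logan and Shepp (1977) and Vershik and Kerov (1977): for $n$ iid draws from a product of two atomless laws, the largest increasing subset has size $(2+o_P(1))\sqrt n$.

Fix $U$ and retain each posterior draw independently with probability $e^{-D_U}$. The number retained is $\text{Binomial}(n,R(U))$, and the retained points are iid from a product density. So their largest increasing subset has size
\begin{equation}\label{eq:thin}
\left(2\sqrt{R(U)}+o_P(1)\right)\sqrt n .
\end{equation}
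An optimal $U$ gives $\ell_n\ge(2\sqrt{R^*}+o_P(1))\sqrt n$.

For the reverse inequality fix $\epsilon>0$. Choose compact intervals $I_1$ and $I_2$ so that each of the strips $I_1^c\times\R$ and $\R\times I_2^c$ has posterior probability at most $\epsilon$. Take $j$ draws and condition on the order statistics of each coordinate. By \eqref{eq:post}, the matching $\sigma$ between the two lists has probability proportional to $\exp\{-\sum_i\lambda_{(i)}w_{(\sigma(i))}\}$. By the rearrangement inequality the increasing matching is the least likely, so it has probability at most $1/j!$. Whether all $j$ draws lie in a given strip is determined by the order statistics. Thus the expected number of increasing subsets of size $j$ in a strip is at most
\[
\binom nj\frac{\epsilon^j}{j!}\le\left(\frac{e^2n\epsilon}{j^2}\right)^j .
\]
This tends to zero for $j=\lceil3\sqrt{n\epsilon}\,\rceil$. With probability tending to one, no increasing subset has more than $6\sqrt{n\epsilon}$ points outside $I_1\times I_2$.

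Let $\mathcal U$ consist of the convex functions that are infinite off $I_1$, vanish at its left endpoint, and have all their slopes on $I_1$ in $I_2$. An increasing subset of $I_1\times I_2$ lies on the graph of a continuous nondecreasing function from $I_1$ to $I_2$. Integrating that function shows that the subset lies in $\{D_U=0\}$ for some $U\in\mathcal U$. By the Arzel\`a--Ascoli theorem, $\mathcal U$ is totally bounded in the uniform norm on $I_1$. Conjugation does not increase uniform distances. Hence there are $U_1,\ldots,U_m\in\mathcal U$, not depending on $n$, such that every increasing subset of $I_1\times I_2$ lies in one of the sets $\{D_{U_i}\le\epsilon\}$.

Choose a largest increasing subset of the sample in $\{D_{U_i}\le\epsilon\}$, and then thin the sample using $U_i$. Each point of the subset survives independently with probability at least $e^{-\epsilon}$. By \eqref{eq:thin} and Chebyshev's inequality, the subset has at most $(2e^\epsilon\sqrt{R^*}+o_P(1))\sqrt n$ points. Altogether
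\[
\ell_n/\sqrt n\le2e^\epsilon\sqrt{R^*}+6\sqrt\epsilon+o_P(1),
\]
and $\epsilon$ is arbitrary.

\subsection{Proof of Theorem~\ref{thm:vb}}\label{app:vb}

Write $\omega_0=\omega(\lambda_0)$. Substituting \eqref{eq:cond} and \eqref{eq:H} shows that, for every $\lambda_0$,
\begin{equation}\label{eq:key}
\pi(\lambda,w)=H(\lambda_0)\,f(\lambda|\omega_0)\,f(w|\lambda_0)\,e^{-(\lambda-\lambda_0)^T(w-\omega_0)} .
\end{equation}
The same identity holds for the density of $(\lambda,\xi)$, with $f(\xi|\lambda_0)$ in place of $f(w|\lambda_0)$.

\begin{lemma}\label{lem:kl}
We have $e^{-\Delta}=\sup H$. Moreover, suppose $\epsilon\,q_1(\lambda)q_2(w)\le\pi(\lambda,w)$ for densities $q_1,q_2$ and some $\epsilon>0$. Then $q_1$ has a finite mean $\lambda_0$, and
\[
\KL\left(q_1\,\|\,f(\cdot|\omega_0)\right)+\KL\left(q_2\,\|\,f(\cdot|\lambda_0)\right)\le\log\frac{H(\lambda_0)}{\epsilon}.
\]
In particular $\epsilon\le H(\lambda_0)$.
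\end{lemma}

\begin{proof}
Let $q_2$ be a density for either $w$ or $\xi$, and suppose $\KL(q_1q_2\|\pi)<\infty$. The bound on $M$ in Section~\ref{sec:gibbs} gives $\E_\pi e^{\lambda^Tw/2}=\int h_1(\lambda)M(\lambda/2)\,d\lambda<\infty$. By the entropy inequality,
\[
\tfrac12\sum_j\E_{q_1}\lambda_j\,\E_{q_2}w_j\le\KL(q_1q_2\|\pi)+\log\E_\pi e^{\lambda^Tw/2}<\infty .
\]
All the means on the left are positive, so all are finite. Take $\lambda_0=\E_{q_1}\lambda$ in \eqref{eq:key}. The exponent then has mean zero under $q_1q_2$, and
\[
\KL(q_1q_2\|\pi)=-\log H(\lambda_0)+\KL\left(q_1\|f(\cdot|\omega_0)\right)+\KL\left(q_2\|f(\cdot|\lambda_0)\right).
\]
For any $\lambda_0$, the choice $q_1=f(\cdot|\omega_0)$, $q_2=f(\cdot|\lambda_0)$ has $\E_{q_1}\lambda=\lambda_0$ and divergence $-\log H(\lambda_0)$. This proves the first claim. The second follows because $\epsilon q_1q_2\le\pi$ implies $\KL(q_1q_2\|\pi)\le-\log\epsilon$.
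\end{proof}

Lemma~\ref{lem:kl} gives $R^*\le e^{-\Delta}$. To see that $H$ attains its supremum, let $\underline r=\min_jr_{j2}$ and $\underline d=\min_ld_{l2}$. Taking $w=(\lambda_R^{-1}-\underline r,\ \lambda_D^{-1}-\underline d)^T$ in \eqref{eq:H} and using the bound on $M$, we get
\begin{equation}\label{eq:Hdecay}
H(\lambda)\le\text{const}\times\Big(\sum_j\lambda_R^{r_{j1}+N/2}e^{-\underline r\lambda_R}\Big)\Big(\sum_l\lambda_D^{d_{l1}}e^{-\underline d\lambda_D}\Big).
\end{equation}
The right side tends to zero as $\lambda$ leaves the compact subsets of $\R_+^J$. Since $H$ is positive and continuous, it has a maximizer $\hat\lambda$.

The derivative of $w\mapsto\E(\lambda|w)$ at $\omega_0$ is $-\Sigma_1$, so $\omega$ is smooth with derivative $-\Sigma_1^{-1}$. Also $\log M$ has gradient $-\bar w$ and Hessian $\Sigma_2$. Hence
\[
\nabla\log H(\lambda_0)=\omega_0-\bar w\quad\text{and}\quad\nabla^2\log H(\lambda_0)=\Sigma_2-\Sigma_1^{-1}.
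\]
At $\hat\lambda$ the gradient vanishes and the Hessian is negative semidefinite. That is, $\omega(\hat\lambda)=\bar w$ and $I-F(\hat\lambda)$ is positive semidefinite. So $\rho_j\in(0,1]$.

For any $\lambda_0$ define the \emph{local coordinates}
\[
x=\Sigma_1^{-1/2}(\lambda-\lambda_0)\quad\text{and}\quad z=\Sigma_1^{1/2}(w-\omega_0).
\]
Let $P_1$ and $P_2$ be their laws under $f(\lambda|\omega_0)$ and $f(w|\lambda_0)$. Then $P_1$ has mean zero and covariance $I$, while $P_2$ has mean $\mu=\Sigma_1^{1/2}(\bar w-\omega_0)$ and covariance $F=F(\lambda_0)$. In these coordinates \eqref{eq:key} reads
\begin{equation}\label{eq:local}
\pi(dx,dz)=H(\lambda_0)\,e^{-x^Tz}P_1(dx)P_2(dz).
\end{equation}
Also, by \eqref{eq:coin},
\[
D_{U_{\lambda_0}}=\tfrac12x^TF^{1/2}x+\tfrac12(z-\mu)^TF^{-1/2}(z-\mu)-x^T(z-\mu).
\]
Therefore
\begin{equation}\label{eq:quad}
R(U_{\lambda_0})=H(\lambda_0)\;\E_{P_1}e^{-\mu^Tx-x^TF^{1/2}x/2}\;\E_{P_2}e^{-(z-\mu)^TF^{-1/2}(z-\mu)/2}.
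\end{equation}
By Jensen's inequality each expectation is at least $\exp\{-\frac12\tr F^{1/2}\}$. Taking $\lambda_0=\hat\lambda$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We omit the index of the sequence of models. It suffices to prove each limit along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely. Call a sequence of points $\lambda_0$ \emph{admissible} if $H(\lambda_0)\ge c\,e^{-\Delta}$ for some fixed $c>0$. Write $\lambda(t)=\lambda_0+\Sigma_1^{1/2}t$.

\begin{lemma}\label{lem:local}
Every admissible sequence has a subsequence along which $\mu\to\mu_\infty$, $F(\lambda_0)\to F_\infty$, and the following hold.
\begin{enumerate}
\item $P_1$ and $P_2$ converge weakly to $\text{\rm N}_2(0,I)$ and $\text{\rm N}_2(\mu_\infty,F_\infty)$.
\item Uniformly for $t$ in compact sets, $F(\lambda(t))\to F_\infty$ and
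\[
H(\lambda(t))/H(\lambda_0)\to\exp\left\{-\mu_\infty^Tt-\tfrac12t^T(I-F_\infty)t\right\}.
\]
\item $I-F_\infty$ is positive semidefinite, and $\mu_\infty=-(I-F_\infty)t^*$ for some $t^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $P_1$ the coordinates are independent standardized gamma variables with shapes $a_j\to\infty$. This gives the limit of $P_1$.

We have $\omega_0=(a_R/\lambda_{0R}-r_2,\ a_D/\lambda_{0D}-d_2)^T$. By \eqref{eq:Hsingle}, $H(\lambda)$ is proportional to $M(\lambda)\lambda_R^{a_R}e^{-r_2\lambda_R}\lambda_D^{a_D}e^{-d_2\lambda_D}$. Hence
\begin{equation}\label{eq:ratio}
\frac{H(\lambda(t))}{H(\lambda_0)}=\E_{P_2}e^{-t^Tz}\prod_j\left(1+\frac{t_j}{\sqrt{a_j}}\right)^{a_j}e^{-\sqrt{a_j}\,t_j}.
\end{equation}
The product tends to $e^{-\|t\|^2/2}$ locally uniformly, and the left side is at most $1/c$. So $\E_{P_2}e^{-t^Tz}$ is eventually bounded on each compact set. It follows that $\mu$ and $F(\lambda_0)$ are bounded, and we may assume that they converge.

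Given $\lambda_0$, the vector $\xi$ is normal. Its precision matrix is the sum of $\text{diag}(0,B)$ and the positive semidefinite Hessians of the functions $\lambda_{0j}w_j$. Also $z_j=\lambda_{0j}(w_j-\omega_{0j})/\sqrt{a_j}$. After standardizing and rotating $\xi$, we can therefore write
\[
t^T(z-\mu)=\sum_i\left\{g_i\zeta_i+\tfrac12e_i(\zeta_i^2-1)\right\},\qquad|e_i|\le\eta:=\sum_j\frac{|t_j|}{\sqrt{a_j}},
\]
with the $\zeta_i$ iid standard normal. For $\eta\le1/2$,
\[
\begin{split}
\log\E_{P_2}e^{-t^T(z-\mu)}&=\frac12\sum_i\left\{\frac{g_i^2}{1+e_i}+e_i-\log(1+e_i)\right\}\\
&=\frac{1+O(\eta)}2\sum_i\left(g_i^2+\frac{e_i^2}2\right)=\frac{1+O(\eta)}2\,t^TF(\lambda_0)t,
\end{split}
\]
with an absolute implied constant. So the moment generating functions converge locally uniformly. This gives the limit of $P_2$ and, by \eqref{eq:ratio}, the limit of the ratio.

Their derivatives also converge locally uniformly, because the functions are analytic and locally bounded in complex $t$. The Hessian of $\log\E_{P_2}e^{-t^Tz}$ is $\Sigma_1^{1/2}\text{Cov}(w|\lambda(t))\Sigma_1^{1/2}$. Multiplying it on both sides by $\text{diag}(1+t_j/\sqrt{a_j})$ gives $F(\lambda(t))$. Hence $F(\lambda(t))\to F_\infty$. The third claim holds because the limit in the second is bounded by $1/c$ on all of $\R^2$.
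\end{proof}

\begin{lemma}\label{lem:lower}
Along every admissible sequence, $\liminf R(U_{\lambda_0})/G(\lambda_0)\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} and put $S=F_\infty^{1/2}$. By Fatou's lemma, the lower limit of the first expectation in \eqref{eq:quad} is at least
\[
\det(I+S)^{-1/2}\exp\left\{\tfrac12\mu_\infty^T(I+S)^{-1}\mu_\infty\right\}\ge\det(I+S)^{-1/2}.
\]
The second is $\E e^{-\|v\|^2/2}$, where $v=F^{-1/4}(z-\mu)$ has mean zero and covariance $F^{1/2}$. We may assume that the eigenvectors of $F$ converge. The components of $v$ whose eigenvalues tend to zero vanish in probability. The others have a joint normal limit by Lemma~\ref{lem:local}. So $v$ converges weakly to $\text{N}_2(0,S)$, and the second expectation tends to $\det(I+S)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\limsup R^*/\max G\le1$.
\end{lemma}

\begin{proof}
Choose densities with $R^*q_1q_2\le\pi$, and let $\lambda_0$ be the mean of $q_1$. By Lemma~\ref{lem:kl} and Theorem~\ref{thm:vb},
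\[
e^{-\Delta-2}\le R^*\le H(\lambda_0)\le e^{-\Delta}.
\]
So $\lambda_0$ is admissible. Apply Lemma~\ref{lem:local}, and assume that $R^*/H(\lambda_0)\to\epsilon\in[e^{-2},1]$.

Let $Q_i$ be the law of $q_i$ in local coordinates. Lemma~\ref{lem:kl} gives $\KL(Q_i\|P_i)\le2$. For every event $E$ with $0<P_i(E)<1$,
\begin{equation}\label{eq:transfer}
Q_i(E)\le\frac{\KL(Q_i\|P_i)+\log2}{\log(1/P_i(E))}.
\end{equation}
Hence the $Q_i$ are tight, and we may assume that they have weak limits $Q_{i,\infty}$. Testing \eqref{eq:local} against nonnegative continuous functions of compact support gives
\[
\epsilon\,Q_{1,\infty}\otimes Q_{2,\infty}\le e^{-x^Tz}\;\text{N}_2(0,I)\otimes\text{N}_2(\mu_\infty,F_\infty).
\]
In particular the $Q_{i,\infty}$ have densities $g_i$ with respect to these two normal laws.

Put $S=F_\infty^{1/2}$ and let $\varphi$ be the standard normal density on $\R^2$. Then $f_1(x)=g_1(x)\varphi(x)$ and $f_2(\zeta)=g_2(\mu_\infty+S\zeta)\varphi(\zeta)$ are probability densities, and
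\[
\epsilon f_1(x)f_2(\zeta)\le(2\pi)^{-2}\exp\left\{-\tfrac12\|x\|^2-\tfrac12\|\zeta\|^2-x^TS\zeta-\mu_\infty^Tx\right\}.
\]
By Lemma~\ref{lem:ae} we may assume that this holds everywhere. Substitute $x=t^*+x'$ and $\zeta=-St^*+\zeta'$, and put $v_\pm=(x'\pm\zeta')/2$. The exponent becomes
\[
\chi-v_+^T(I+S)v_+-v_-^T(I-S)v_-,\qquad\chi:=\tfrac12t^{*T}(I-F_\infty)t^* .
\]
Since $I-S$ is positive semidefinite,
\[
\sqrt{\epsilon f_1(t^*+x')f_2(-St^*+\zeta')}\le(2\pi)^{-1}e^{\chi/2}\exp\left\{-\tfrac12v_+^T(I+S)v_+\right\}.
\]
The Pr\'ekopa--Leindler inequality states that if nonnegative measurable functions satisfy $\sqrt{f(x)g(\zeta)}\le h((x+\zeta)/2)$ for all $x,\zeta$, then $\sqrt{\int f\int g}\le\int h$. It yields $\epsilon\le e^\chi/\det(I+S)$. By Lemma~\ref{lem:local}, the right side is the limit of $G(\lambda(t^*))/H(\lambda_0)$. Thus $\lim R^*/G(\lambda(t^*))\le1$.
\end{proof}

We can now finish the proof. By Theorem~\ref{thm:vb}, $H(\tilde\lambda)\ge G(\tilde\lambda)\ge G(\hat\lambda)\ge e^{-\Delta}/4$. So $\tilde\lambda$ is admissible, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
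\[
(1-o(1))\,G(\tilde\lambda)\le R(U_{\tilde\lambda})\le R^*\le(1+o(1))\,G(\tilde\lambda).
\]
All three claims follow.

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

By \eqref{eq:Hsingle} and \eqref{eq:stirling}, the posterior density of $\tau$ is $(1+o(1))H(\lambda)/(2\pi)$, uniformly in $\lambda$. The laws of $\tau$ are tight, so $e^{-\Delta}=\max H$ is bounded away from zero. It is also at most one.

Let $\lambda_0$ be any admissible sequence, and let $\tau_0$ be the corresponding value of $\tau$. We may assume that $H(\lambda_0)\to H_\infty>0$. By Lemma~\ref{lem:local}, the density of $\tau$ at $\tau_0+t$ converges locally uniformly to
\[
(2\pi)^{-1}H_\infty\exp\left\{-\mu_\infty^Tt-\tfrac12t^T(I-F_\infty)t\right\}.
\]
So the unit ball around $\tau_0$ has probability bounded away from zero. By tightness $\tau_0$ is bounded, and we may assume that $\tau_0\to\tau_\infty$. The last display must then be the $\text{N}_2(0,\Omega)$ density at $\tau_\infty+t$. Comparing coefficients,
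\begin{equation}\label{eq:identify}
F_\infty=I-\Omega^{-1},\qquad\mu_\infty=\Omega^{-1}\tau_\infty,\qquad
H_\infty=\det(I-F_\infty)^{1/2}e^{-\tau_\infty^T\Omega^{-1}\tau_\infty/2}.
\end{equation}
In particular, the eigenvalues of $I-\Omega^{-1}$ lie in $[0,1)$.

If $\lambda_0$ is $\hat\lambda$ or $\tilde\lambda$, then the limit in part 2 of Lemma~\ref{lem:local} is largest at $t=0$. Hence $\mu_\infty=0$ and $\tau_\infty=0$. So both $G(\hat\lambda)$ and $G(\tilde\lambda)$ converge to
\[
\frac{\det(I-F_\infty)^{1/2}}{\det(I+F_\infty^{1/2})}=\prod_j\sqrt{\frac{1-\rho_j}{1+\rho_j}} .
\]
The first claim now follows from Theorem~\ref{thm:sharp} and Lemma~\ref{lem:lower}.

For the second, suppose that $R_{\rm dp}/R^*\to1$ along a subsequence. Then there are functions $U$, of the form constructed from \eqref{eq:dp} in Appendix~\ref{app:exact}, with $R(U)/R^*\to1$. Let $q_1$ and $q_2$ be the densities associated with $U$, and let $\lambda_0$ be the mean of $q_1$. By Lemma~\ref{lem:kl}, $\lambda_0$ is admissible and, in local coordinates, $\KL(Q_i\|P_i)\le3$ eventually.

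Since $\rho_1\rho_2>0$, Lemma~\ref{lem:local} and \eqref{eq:identify} show that $P_1$ and $P_2$ have nonsingular normal limits. Weak convergence to such a limit is uniform over convex Borel sets (Ranga Rao, 1962). The change to local coordinates preserves inner products of the form $(\tilde\lambda-\lambda)^T(w-w^*)$, so we may form the sets \eqref{eq:bad} in these coordinates. One is a ball and the other is a difference of two nested convex sets. Thus the upper limits of their $P_i$-probabilities tend to zero with $\delta$. By \eqref{eq:transfer}, there is a single $\delta>0$ for which their $Q_i$-probabilities are eventually at most $1/4$. Then \eqref{eq:loss} holds with this $\delta$, which contradicts $R(U)/R^*\to1$.

\begin{thebibliography}{99}

\bibitem{ah} Abrahamsen, T. and Hobert, J. P. (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli} 23, 459--478.

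\bibitem{az} Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52, 869--894.

\bibitem{br} Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 375--417.

\bibitem{cb} Chen, Y.-L. and Botev, Z. I. (2018). Regenerative simulation for the Bayesian lasso. arXiv:1806.01981.

\bibitem{dz} Deuschel, J.-D. and Zeitouni, O. (1995). Limiting curves for i.i.d.\ records. \emph{Ann. Probab.} 23, 852--878.

\bibitem{hjpr} Hobert, J. P., Jones, G. L., Presnell, B. and Rosenthal, J. S. (2002). On the applicability of regenerative simulation in Markov chain Monte Carlo. \emph{Biometrika} 89, 731--743.

\bibitem{hjr} Hobert, J. P., Jones, G. L. and Robert, C. P. (2006). Using a Markov chain to construct a tractable approximation of an intractable probability distribution. \emph{Scand. J. Statist.} 33, 37--51.

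\bibitem{jj} Johnson, A. A. and Jones, G. L. (2010). Gibbs sampling for a Bayesian hierarchical general linear model. \emph{Electron. J. Statist.} 4, 313--333. arXiv:0712.3056.

\bibitem{kmw} Kim, Y.-H., McCann, R. J. and Warren, M. (2010). Pseudo-Riemannian geometry calibrates optimal transportation. \emph{Math. Res. Lett.} 17, 1183--1197.

\bibitem{kn} Knott, M. (2005). A measure of independence for a multivariate normal distribution and some connections with factor analysis. \emph{J. Multivariate Anal.} 96, 374--383.

\bibitem{ls} Logan, B. F. and Shepp, L. A. (1977). A variational problem for random Young tableaux. \emph{Adv. Math.} 26, 206--222.

\bibitem{ma} Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 188--197.

\bibitem{mc1} McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.

\bibitem{mc2} McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.

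\bibitem{mty} Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} 90, 233--241.

\bibitem{nu} Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press.

\bibitem{ow} Ormerod, J. T. and Wand, M. P. (2010). Explaining variational approximations. \emph{Amer. Statist.} 64, 140--153.

\bibitem{qh} Qin, Q. and Hobert, J. P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. \emph{Ann. Appl. Probab.} 31, 1633--1659.

\bibitem{rr} Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.

\bibitem{rh} Rom\'an, J. C. and Hobert, J. P. (2015). Geometric ergodicity of Gibbs samplers for Bayesian general linear mixed models with proper priors. \emph{Linear Algebra Appl.} 473, 54--77.

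\bibitem{rcl} Rudas, T., Clogg, C. C. and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. \emph{J. Roy. Statist. Soc. B} 56, 623--639.

\bibitem{th} Tan, A. and Hobert, J. P. (2009). Block Gibbs sampling for Bayesian random effects models with improper priors: convergence and regeneration. \emph{J. Comput. Graph. Statist.} 18, 861--878.

\bibitem{vk} Vershik, A. M. and Kerov, S. V. (1977). Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. \emph{Soviet Math. Dokl.} 18, 527--531.

\end{thebibliography}

\end{document}
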